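\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\title{Random Landmarks Are Universal for Black-Box Kernel Search,\\ up to a Near-Quadratic Loss in Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernelized locality-sensitive hashing (KLSH) compares a query with a few random database items, called landmarks, and works with linear combinations of the resulting kernel values. We ask how much this design gives away, and which databases can be searched cheaply at all. In our model the kernel is normalized, the query may be any unit vector of the feature space, and the only cost is the number of exact kernel evaluations between the query and the database. Fix $c\ge1$ and $\epsilon>0$. We prove that on every $n$-point database, if any adaptive randomized algorithm finds $c$-approximate nearest neighbors with $m$ evaluations, then $O(\log^2 n)$ rounds of random landmarks with linear scores find $(1+\epsilon)c$-approximate nearest neighbors with $O(m^2\log^3 n)$ evaluations. No spectral assumption is made. The proof yields a geometric quantity that determines the optimal cost up to this loss. For additive error, one round suffices at about twice the error. The square cannot be removed from the characterization or from the one-round result. We also show that eigenvalue decay does not govern the problem: two databases with the same covariance can need $\Theta(n)$ and $O(\log n)$ evaluations. Our landmark distributions depend on the database, and we do not give an efficient way to compute them.
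\end{abstract}

\section{Introduction}

Nearest neighbor search is a basic step in image and text retrieval. The most accurate similarity functions are often expensive, and often come without explicit feature vectors. The cost of a query is then dominated by the number of database items with which it must be compared.

For explicit vectors, locality-sensitive hashing (LSH) gives sublinear search on every database \cite{im,charikar}. Kulis and Grauman \cite{klsh} carried the method over to kernels that can only be evaluated. Their algorithm, KLSH, evaluates the kernel between the query and a random set of landmarks, and hashes linear combinations of the values. Jiang, Que and Kulis \cite{jqk} identified KLSH with LSH after kernel PCA. They stated a retrieval bound with error terms that depend on the eigenvalues and eigengaps of the covariance operator.

This leaves two basic questions open. The first is whether landmarks and linear scores are the right tool. A general algorithm can choose each comparison after seeing the previous ones, as tree and graph indices do, and can process the answers in any way. It might be exponentially cheaper on some databases. The second question is which property of a database makes search cheap. Some property is needed, since an orthonormal database forces a linear scan. The kernel PCA view suggests that it is eigenvalue decay.

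In this paper we answer both questions up to a polynomial, in the model that counts only kernel evaluations and allows every unit vector as a query. If $m$ evaluations suffice for some algorithm, then roughly $m^2$ suffice for suitably distributed random landmarks with linear scores, at almost the same approximation factor. The quantity that governs the cost is defined in Section~\ref{sec:analysis}. It measures how well landmarks act as \emph{random projections}, and it can be small even when every small set of landmarks misses almost all of the variance of the data.

\subsection{Related work and our contributions}

Linear scores computed from landmarks are also used in the Nystr\"om method \cite{nystrom} and in search with neural cross-encoders \cite{cur}. Curtin, Ram and Gray \cite{fastmks} search a cover tree in feature space, at a cost bounded in terms of an expansion constant and a directional concentration constant. These works analyze particular methods and do not compare them with the best algorithm for the given database.

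The closest earlier result is for general metrics. Krauthgamer and Lee \cite{kl} allow any query consistent with the triangle inequality. They show that, for $\epsilon<2/5$, $(1+\epsilon)$-approximate search with polylogarithmic cost is possible exactly when the doubling dimension is $O(\log\log n)$. Their criterion does not carry over to kernels, where $D$ evaluations determine all similarities to a database of rank $D$. We know of no earlier characterization of randomized search for kernels.

Adaptivity has been studied extensively for linear approximation problems \cite{novak}. For uniform approximation on a Hilbert ball from $m$ function values, Krieg, Novak and Ullrich \cite{knu} bound the gain of adaptive randomized algorithms by roughly a factor $\sqrt m$ in the \emph{error}. Such a bound gives no information at a fixed accuracy once $m$ is large. Kunsch \cite{kunsch} obtains exponential savings from randomization with arbitrary linear measurements, which a kernel oracle does not provide. Maiti, Xu and Jamieson \cite{mxj} study adaptivity for the related best-arm problem, in which each measurement carries independent noise.

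We use several known ideas. Removing adaptivity by running an algorithm on a random input appears in property testing \cite{bhr}, as do canonical algorithms with a quadratic loss \cite{gt}. Linear estimators for convex classes are classically obtained by duality \cite{donoho}. Our update rule is a perceptron step, used as in \cite{gru}, and our search over scales follows \cite{hp,hpm}. The example in Theorem~\ref{thm:square} uses Heinrich's idea \cite{heinrich} that an adaptive method can first measure variances and then allocate its samples.

We make three contributions. First, we convert an arbitrary adaptive test with $m$ evaluations into a linear sketch with $m^2$ landmarks, losing only a constant factor in margin (Lemma~\ref{lem:sep}). Second, we use this to characterize the cost of approximate search on every database, up to a square, logarithms and a factor $1+\epsilon$ in the approximation (Theorem~\ref{thm:main}). Third, we show that the covariance operator cannot give such a characterization (Proposition~\ref{prop:spectrum}) and that the square in ours is necessary (Theorem~\ref{thm:square}).

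\section{Background: Black-Box Search and KLSH}
\label{sec:background}

We identify objects with their feature vectors in a real Hilbert space $\mathcal H$. The database is a set $X=\{x_1,\dots,x_n\}$ of $n\ge2$ distinct unit vectors, and $\mathcal H$ contains a unit vector $e$ orthogonal to $X$. We write
\[
\kappa(x,y)=\ip{x}{y},\qquad d(x,y)=1-\kappa(x,y)=\tfrac12\|x-y\|^2 .
\]
An algorithm knows the kernel matrix of $X$. The query $q$ is an arbitrary unit vector, and one \emph{evaluation} reveals the exact value $\kappa(q,x_j)$ for a chosen $j$. Thus positive semidefiniteness is the only promise about the query, and its similarities may be negative. A \emph{round} is a batch of evaluations chosen together.

Let $y^*$ be a nearest neighbor of $q$ in $X$. For $c\ge1$, a point $\hat y\in X$ is \emph{$c$-approximate} if $d(q,\hat y)\le c\,d(q,y^*)$, that is, if
\begin{equation}
\kappa(q,\hat y)\ \ge\ c\,\kappa(q,y^*)-(c-1).
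\label{eq:goal}
\end{equation}
Let $Q(c)$ be the least $m$ such that some measurable adaptive randomized algorithm makes at most $m$ evaluations and, for every $q$, returns a $c$-approximate point with probability at least $2/3$. The algorithm may be designed for $X$ and may compute without limit. We assume that it evaluates the point it returns. This costs at most one evaluation, which we do not count as a round.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C=\frac1n\sum_i x_ix_i^T$. The bound stated in \cite{jqk} for KLSH with $k$ principal components is \eqref{eq:goal} with additional error terms involving $\sqrt{\lambda_k}$ and $1/(\lambda_k-\lambda_{k+1})$, taken for the population covariance. Its proof bounds the residual of each point by $\sqrt{\lambda_k}$. That step does not hold in general, since the mean squared residual is the whole tail $\sum_{l>k}\lambda_l$, and we do not use it. In either form, the argument needs the data to lie close to the span of the landmarks. We now drop this requirement.

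\section{Landmarks as Random Projections}
\label{sec:sketch}

\noindent\textbf{Whitening on the Database Side.}
KLSH whitens database samples so that they resemble Gaussian directions. The whitening can be moved entirely to the stored points. If $j$ is uniform and $C$ is inverted on $\spn X$, then
\[
z_i=\ip{x_j}{C^{-1}x_i}\,x_j\qquad\text{satisfies}\qquad \E z_i=x_i .
\]
Hence the single evaluation $\kappa(q,x_j)$ gives an unbiased estimate $\ip{q}{z_i}$ of every similarity at once. The vector $z_i$ is a poor approximation of $x_i$, because its mean squared length is the \emph{trace} of $\E z_iz_i^T$. For a fixed query, however, the variance is at most the \emph{operator norm} of that matrix. This suggests the following definition, in which the sampling distribution and the coefficients are both free.

\begin{definition}
Let $a_1,\dots,a_n$ be vectors in a finite-dimensional Euclidean space $E$. An \emph{$M$-sketch} is a random tuple $(S,z_1,\dots,z_n)$, taking finitely many values, such that $S\subseteq\{1,\dots,n\}$, $|S|\le M$, and for every $i$
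\[
z_i\in\spn\{a_j:j\in S\},\qquad \E z_iz_i^T\preceq I .
\]
Its \emph{directions} are the vectors $p_i=\E z_i$. They satisfy $\|p_i\|\le1$.
\end{definition}

\begin{lemma}
\label{lem:est}
Let $\|v\|\le2$ and $0<\gamma,\delta\le1/2$. Draw $O(\gamma^{-2}\log(n/\delta))$ independent copies of a sketch, and read $\ip{v}{a_j}$ for all sampled landmarks $j$. Then medians of linear combinations of these values estimate every $\ip{v}{p_i}$ within $\gamma$, with probability at least $1-\delta$.
\end{lemma}

This is the median-of-means bound \cite{ams} with a union bound over $i$, since $\ip{v}{z_i}$ has mean $\ip{v}{p_i}$ and variance at most $4$.

\vspace{1mm}
\noindent\textbf{Comparison with Kernel PCA.}
Projecting the database onto the span of $M$ fixed landmarks, or onto a principal subspace of that span, gives a sketch with no randomness. Its directions span at most $M$ dimensions. The directions of a random $2$-sketch can span a space of arbitrarily large dimension, as we will see in Section~\ref{sec:sep}.

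\section{Theoretical Analysis}
\label{sec:analysis}

This section states our main results. The proofs are in the appendix.

\subsection{A characterization of the cost of search}

We first describe the task that remains once a candidate $y\in X$ has been evaluated. Let $\rho=d(q,y)$. If $\rho\in\{0,2\}$, then $q=\pm y$ and the search is over, so let $0<\rho<2$. Put $\nu=\sqrt{\rho(2-\rho)}$ and $E=\spn X\cap y^\perp$. Let $B$ be the unit ball of $E$ and $P_E$ the orthogonal projection onto $E$. Each $v\in B$ defines a unit vector
\[
q(v)=(1-\rho)\,y+\nu\big(v+\sqrt{1-\|v\|^2}\,e\big)
\]
with $d(q(v),y)=\rho$. The true query has the same kernel values as $q(u)$, where $u=P_Eq/\nu\in B$. The dissimilarities relative to that of $y$ are affine in $v$:
\[
s_j(v):=\frac{d(q(v),x_j)}{\rho}=b_j-\ip{v}{a_j},\qquad
a_j=\frac{\nu}{\rho}P_Ex_j,\qquad b_j=\frac{1-(1-\rho)\kappa(y,x_j)}{\rho}.
\]
Evaluating $x_j$ is therefore the same as reading $\ip{u}{a_j}$. Let $s(v)=\min_js_j(v)$.

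Suppose we hold a guess $w$ for $u$, and according to this guess no point is much better than $y$. We want a sketch that exposes the guess as wrong whenever some point is in fact $c$ times better.

\begin{definition}
For $c\ge1$ and $0<\gamma\le1/2$, the \emph{landmark dimension} $\Lambda_\gamma(c)$ of $X$ is the least $M\ge1$ with the following property, or $\infty$ if there is none. For every $y\in X$, every $\rho\in(0,2)$ and every $w\in B$ with $s(w)>1-\gamma$, there is an $M$-sketch whose directions satisfy
\begin{equation}
\ip{v-w}{p_i}\ge\gamma\qquad\text{for all $i$ and all $v\in B$ with } s_i(v)\le1/c .
\label{eq:dim}
\end{equation}
\end{definition}

This definition involves only the means and second moments of random combinations of database points. It leads directly to an algorithm. A \emph{stage} at $y$ starts from $w=0$ and repeats the following step.
\begin{enumerate}
\item If $s(w)\le1-\gamma$, evaluate a point $x_j$ that attains $s(w)$. If $s_j(u)\le1-\gamma/2$, end the stage with $x_j$ as the new candidate. Otherwise put $p=-a_j/4$.
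\item If $s(w)>1-\gamma$, use the sketch in \eqref{eq:dim} to estimate all $\ip{u-w}{p_i}$ within $\gamma/4$. If every estimate is below $3\gamma/4$, end the search and return $y$. Otherwise let $p$ be a direction with the largest estimate.
\item Replace $w$ by the point of $B$ nearest to $w+\gamma p/8$.
\end{enumerate}
\emph{Landmark search} runs such stages from starting points chosen by a binary search over scales, which is described in the appendix.

It remains to show that good sketches exist whenever any cheap algorithm does. This is the role of the next lemma.

\begin{lemma}
\label{lem:sep}
Let $a_1,\dots,a_n,w$ be vectors in a finite-dimensional Euclidean space $E$, let $F_1,\dots,F_n\subseteq E$ be compact convex sets, and let $\eta>0$. Suppose that an adaptive randomized test reads at most $m\ge1$ of the numbers $\ip{v}{a_j}$ for an unknown $v\in E$, and that
\begin{itemize}
\item it accepts with probability at least $2/3$ if $v$ is within distance $\eta$ of some $F_i$;
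\item it rejects with probability at least $2/3$ if $v$ is within distance $\eta$ of $w$.
\end{itemize}
Then there is an $m^2$-sketch with $\ip{v-w}{p_i}\ge\eta/600$ for all $i$ and all $v\in F_i$.
\end{lemma}

Neither $n$ nor the dimension of $E$ appears in the conclusion. We can now state the main result.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:background}, the following hold for every database and every $c\ge1$.
\begin{enumerate}
\item[(i)] If $\Lambda_\gamma(c)<\infty$, landmark search returns a $c$-approximate point with probability at least $2/3$ on every query. It uses $O(\gamma^{-3}\log^2n)$ rounds and
\[
O\big(\Lambda_\gamma(c)\,\gamma^{-5}\log^2n\,\log(n/\gamma)\big)
\]
evaluations. The implied constants are absolute.
\item[(ii)] For $0<\epsilon\le1$ and $\gamma=\epsilon/(40000c)$,
\[
\Lambda_\gamma\big((1+\epsilon)c\big)\ \le\ Q(c)^2 .
\]
\end{enumerate}
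\end{theorem}

\begin{corollary}
\label{cor:univ}
Suppose that some algorithm finds $c$-approximate neighbors in $X$ with $m$ evaluations, with probability at least $2/3$ on every unit query. Then for $0<\epsilon\le1$, landmark search finds $(1+\epsilon)c$-approximate neighbors with the same probability. It uses $O((c/\epsilon)^3\log^2n)$ rounds and $O\big(m^2(c/\epsilon)^5\log^2n\,\log(nc/\epsilon)\big)$ evaluations.
\end{corollary}

\subsection{Discussion and Extensions}

\noindent\textbf{Reading the Bound.}
The guarantee is exactly of the form \eqref{eq:goal}. It has no additive error, and the cost has no factor depending on eigengaps, dimension or the spread of the distances. In particular, a family of databases can be searched with polylogarithmically many evaluations for every fixed $c>1$ if and only if, for every $c>1$, there is a fixed $\gamma>0$ for which $\Lambda_\gamma(c)$ is polylogarithmic. This is a kernel counterpart of the theorem of Krauthgamer and Lee. The same equivalence holds with $n^{o(1)}$ in place of polylogarithmic.

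\vspace{1mm}
\noindent\textbf{One-Round Extension.}
KLSH fixes its landmarks before it sees the query. If additive error is acceptable, we can do the same.

\begin{theorem}
\label{thm:one}
Let $\alpha\ge0$. Suppose that some algorithm makes $m$ evaluations and, for every unit query, returns $\hat y$ with $\kappa(q,\hat y)\ge\kappa(q,y^*)-\alpha$ with probability at least $2/3$. Then for $0<\epsilon\le1$ there is a random set of $O(m^2\epsilon^{-4}\log n)$ landmarks, independent of the query, with the following property. For every $q$, with probability at least $2/3$, medians of linear combinations of the landmark values estimate all $n$ similarities $\kappa(q,x_i)$ within $\alpha+\epsilon$. The point with the highest estimate then has additive error at most $2(\alpha+\epsilon)$.
\end{theorem}

The index here has the same shape as a Nystr\"om index: a list of landmarks, and one row of coefficients for each database item.

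\vspace{1mm}
\noindent\textbf{Storage and Computation.}
An algorithm attaining $Q(c)$ may branch on real numbers in an arbitrary way. Landmark search has a short description.

\begin{proposition}
\label{prop:space}
The bounds of Corollary~\ref{cor:univ} can be met by an index consisting of $n^{O(c^2/\epsilon^2)}$ real numbers.
\end{proposition}

We do not bound the time needed to find the sketches. Also, a round may score all $n$ items, so the savings are in kernel evaluations and not in arithmetic.

\section{Separations}
\label{sec:sep}

We now test the characterization on two families of databases.

\subsection{Effect of the spectrum}

Eigenvalue decay is necessary for deterministic search. For randomized search, the covariance operator can leave the cost undetermined within an exponential range.

\begin{proposition}
\label{prop:spectrum}
\begin{enumerate}
\item[(i)] If a deterministic algorithm always finds a $c$-approximate point with $m$ evaluations, then $\sum_{l>m}\lambda_l\le(1-1/c)^2$.
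\item[(ii)] Let $D\ge4$ be a power of two. Let $(e_i)$ be the standard basis and $(h_i)$ the normalized Hadamard basis of $\mathbb R^D$. The databases $X_1=\{\pm e_i\}$ and $X_2=\{\pm e_i,\pm h_i\}$ both have mean zero and covariance $I/D$. For $X_1$ we have $Q(c)\ge2D/3$ for every $c$. For $X_2$ we have $Q(1+\epsilon)=O(\epsilon^{-2}\log D)$ for $0<\epsilon\le1$, and one round suffices.
\end{enumerate}
\end{proposition}

By part (i), deterministic search in $X_2$ needs at least $D/c$ evaluations. Any $O(\log D)$ landmarks capture a vanishing fraction of its variance, so an analysis through kernel PCA cannot detect that $X_2$ is easy. Note also that $X_2\supset X_1$: adding points can make search exponentially cheaper.

\subsection{Effect of adaptivity}

Up to logarithms, the exponent $2$ is optimal in both Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:one}.

\begin{theorem}
\label{thm:square}
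For every sufficiently large $k$ there is a database of $k^{O(1)}$ points with the following properties.
\begin{enumerate}
\item[(i)] For $1/k\le\epsilon\le1$, two rounds and $O(k\epsilon^{-2}\log k)$ evaluations find, with probability at least $2/3$, a point that is $(1+\epsilon)$-approximate and has additive error at most $\epsilon$.
\item[(ii)] Every one-round algorithm that achieves factor $3/2$, or additive error $1/4$, with probability at least $2/3$ needs $\Omega(k^2)$ evaluations, however it processes the answers.
\item[(iii)] $\Lambda_\gamma(c)=\Omega(\gamma^2k^2)$ for $1\le c\le2$ and $1/k\le\gamma\le1/2$.
\end{enumerate}
\end{theorem}

Since this database is easy in two rounds, it does not show that every algorithm with few rounds must pay the square.

\section{Conclusion}

When only kernel evaluations are counted and every unit query is allowed, random landmarks with linear scores come within a square and logarithmic factors of any search algorithm, on any database, at almost the same approximation factor. What matters is whether the landmarks give low-variance estimates in the directions that separate good answers from bad ones. They need not span the data. Two questions remain open: for which databases good sketches can be found efficiently, and whether polylogarithmically many rounds with more general processing can avoid the square.

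\section*{Appendix}

We use two standard facts. The first is the minimax theorem \cite{sion}: for a bilinear function on a product of two finite-dimensional convex sets, one of them compact, the infimum and supremum can be exchanged. The second is Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

We begin with Lemma~\ref{lem:sep}. The landmarks will be the indices that the test reads when its input is $w$ plus Gaussian noise.

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For empty $F_i$ we take $z_i=0$ throughout. We may assume that some $F_i$ is nonempty. It cannot contain $w$, so $E\ne\{0\}$. Write $L_S=\spn\{a_j:j\in S\}$.

\emph{Step 1: the run on noise detects every relevant shift.}
Fix a positive definite operator $\Gamma$ on $E$ with trace $1$. Put $\tau=\eta/10$ and let $g\sim\mathcal N(0,\tau^2\Gamma)$. By Markov's inequality, $\Pr[\|g\|>\eta/2]\le1/25$. For a set $S$ of indices define the seminorm
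\[
\|v\|_S=\max\{\ip{v}{z}:\ z\in L_S,\ z^T\Gamma z\le1\}.
\]
It is nondecreasing in $S$. If $(f_t)$ is a basis of $L_S$ that is orthonormal for the inner product $z^T\Gamma z'$, then $\|v\|_S^2=\sum_t\ip{v}{f_t}^2$.

Let $S$ be the random set of indices read by the test on input $w+g$. We claim that
\begin{equation}
\E\|v\|_S\ge\eta/320\qquad\text{whenever $w+v$ is within $\eta/2$ of some $F_i$.}
\label{eq:detect}
\end{equation}
Fix such a $v$. The test accepts $w+g$ with probability at most $1/3+1/25$, and accepts $w+v+g$ with probability at least $2/3-1/25$. Consider a modified test that halts and accepts just \emph{before} any reading that would raise the seminorm of $v$, taken over the indices read, above $\tau/4$. It accepts whenever the original test does. On input $w+g$, it halts early exactly when $\|v\|_S>\tau/4$.

We compare the transcripts of the modified test on the two inputs. Fix its random seed. Apply Gram--Schmidt, for the inner product $z^T\Gamma z'$, to the vectors $a_j$ in the order in which they are read. Skip any vector in the span of the earlier ones, since its answer is already determined. This gives vectors $f_1,f_2,\dots$, each determined by the preceding answers. On input $x$, the transcript is equivalent to the sequence $\xi_t=\ip{x-w}{f_t}/\tau$. Given the past, $\xi_t$ has law $\mathcal N(0,1)$ if $x=w+g$, and law $\mathcal N(\ip{v}{f_t}/\tau,1)$ if $x=w+v+g$. The halting rule ensures that $\sum_t\ip{v}{f_t}^2\le\tau^2/16$ on every path. By the chain rule, the KL divergence between the transcripts is at most $1/32$. Their total variation distance is therefore at most $1/8$, and so
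\[
\frac23-\frac1{25}\ \le\ \frac13+\frac1{25}+\Pr\big[\|v\|_S>\tau/4\big]+\frac18 .
\]
The probability on the right is at least $1/8$. Hence $\E\|v\|_S\ge\tau/32$, which is \eqref{eq:detect}.

\emph{Step 2: linear scores.}
The expectation $\E\|v\|_S$ is the maximum of $\ip{v}{\E z(S)}$ over all maps $S\mapsto z(S)\in L_S$ with $z(S)^T\Gamma z(S)\le1$ for every $S$. These maps form a compact convex set. For each $i$, so do the vectors $v$ with $w+v$ within $\eta/2$ of $F_i$. By the minimax theorem, a single map $z_i$ satisfies $\ip{v}{\E z_i}\ge\eta/320$ for all these $v$. Equivalently,
\begin{equation}
\ip{x-w}{\E z_i}\ \ge\ \frac{\eta}{320}+\frac\eta2\,\|\E z_i\|\qquad\text{for all $i$ and all }x\in F_i .
\label{eq:adm}
\end{equation}

\emph{Step 3: a variance bound for all inputs at once.}
Call a finitely valued random tuple $(S,z_1,\dots,z_n)$ \emph{admissible} if $|S|\le m$, $z_i\in L_S$, and \eqref{eq:adm} holds. Steps 1 and 2 give an admissible tuple for each $\Gamma$. A mixture of admissible tuples is admissible, because the norm is convex. So the tuples of matrices $(\E z_iz_i^T)_{i\le n}$ that arise from admissible tuples form a convex set.

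Let $W_1,\dots,W_n$ be positive semidefinite with $\sum_i\tr W_i=1$. Apply Steps 1 and 2 with
\[
\Gamma=\frac12\Big(\sum_iW_i+\frac{I}{\dim E}\Big).
\]
For each $S$, let $(f_t)$ be a basis of $L_S$ as in Step 1 and put $\Pi_S=\sum_tf_tf_t^T$. Each $z_i(S)$ is a combination of the $f_t$ whose coefficient vector has norm at most $1$. By Cauchy--Schwarz, $z_iz_i^T\preceq\Pi_S$. The matrix $\Pi_S$ does not depend on $i$, so for every $S$
\[
\sum_iz_i^TW_iz_i\ \le\ \tr\Big(\Pi_S\sum_iW_i\Big)\ \le\ 2\tr(\Pi_S\Gamma)\ =\ 2\dim L_S\ \le\ 2m .
\]
Thus for every $(W_i)$, some admissible tuple has $\sum_i\tr(W_i\,\E z_iz_i^T)\le2m$. The tuples $(W_i)$ form a compact convex set, and the maximum of this sum over that set is $\max_i\|\E z_iz_i^T\|$. By the minimax theorem, some admissible tuple has $\E z_iz_i^T\preceq3mI$ for all $i$.

\emph{Step 4: averaging.}
Take $m$ independent copies of that tuple. Together they use at most $m^2$ landmarks. Let $\bar z_i$ be the average of the copies of $z_i$, and let $\mu_i=\E z_i$. Then
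\[
\E\bar z_i\bar z_i^T\ \preceq\ \mu_i\mu_i^T+3I\ \preceq\ (\|\mu_i\|+\sqrt3)^2I .
\]
So the vectors $\bar z_i/(\|\mu_i\|+\sqrt3)$ form an $m^2$-sketch. By \eqref{eq:adm}, its directions satisfy
\[
\ip{x-w}{p_i}\ \ge\ \frac{\eta/320+\eta\|\mu_i\|/2}{\sqrt3+\|\mu_i\|}\ \ge\ \frac{\eta}{320\sqrt3}\ \ge\ \frac\eta{600}\qquad(x\in F_i).\qedhere
\]
\end{proof}

For Theorem~\ref{thm:main} we need to know that the local coordinates behave uniformly at all scales.

\begin{lemma}
\label{lem:lip}
Fix $y$ and $\rho$. If $j$ attains the minimum $s(v)$ for some $v\in B$, then $\|a_j\|\le4$. Consequently, $s$ is $4$-Lipschitz on $B$.
\end{lemma}

\begin{proof}
Since $y\in X$, we have $d(q(v),x_j)\le\rho$. So $x_j$ and $y$ are both within Euclidean distance $\sqrt{2\rho}$ of $q(v)$, and $\|P_Ex_j\|=\|P_E(x_j-y)\|\le2\sqrt{2\rho}$. Since $\nu\le\sqrt{2\rho}$, we get $\|a_j\|\le4$. Then $s(v')\le s_j(v')\le s(v)+4\|v-v'\|$ for all $v'\in B$.
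\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal A$ be an algorithm attaining $m=Q(c)$. On answers that are consistent with no query, let it behave arbitrarily within its budget of $m$ evaluations. Fix $y$, $\rho$ and $w\in B$ with $s(w)>1-\gamma$. Put
\[
\eta=\frac{\epsilon}{64c},\qquad \theta=\frac1{1+\epsilon}+8c\eta,\qquad
F_i=\Big\{v\in B:\ s_i(v)\le\frac1{(1+\epsilon)c}\Big\}.
\]
We define a test for $v\in E$. Let $v'=v/(1+\eta)$. Run $\mathcal A$, and answer an evaluation of $x_j$ by $1-\rho(b_j-\ip{v'}{a_j})$. Accept if the returned point $x_j$ has $b_j-\ip{v'}{a_j}\le\theta$. This reads at most $m$ of the numbers $\ip{v}{a_j}$.

Suppose that $v$ is within $\eta$ of a point $v_0\in B$. Then $v'\in B$, so $\mathcal A$ sees the legitimate query $q(v')$. Also $\|v'-v_0\|\le2\eta$, so $|s(v')-s(v_0)|\le8\eta$ by Lemma~\ref{lem:lip}.

If $v_0\in F_i$, then $c\,s(v')\le\theta$, and the test accepts with probability at least $2/3$. If $v_0=w$, then
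\[
s(v')>1-\gamma-\frac\epsilon8>1-\frac\epsilon2+\frac\epsilon8\ge\theta,
\]
and the test always rejects. Lemma~\ref{lem:sep} gives an $m^2$-sketch with margin $\eta/600=\epsilon/(38400c)\ge\gamma$. This is \eqref{eq:dim} for the factor $(1+\epsilon)c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We first assume that all estimates have their stated accuracy.

\emph{One stage.}
Suppose that the stage returns $y$. Then $\ip{u-w}{p_i}<\gamma$ for all $i$. By \eqref{eq:dim}, $s_i(u)>1/c$ for all $i$, so $y$ is $c$-approximate. If instead the stage ends with a new candidate, then the dissimilarity to $q$ has shrunk by a factor of $1-\gamma/2$ or better.

Whenever the stage continues, we have $\|p\|\le1$ and $\ip{u-w}{p}\ge\gamma/8$. In case 1 this follows from Lemma~\ref{lem:lip} and $\ip{u-w}{-a_j}=s_j(u)-s_j(w)>\gamma/2$. In case 2 we even have $\ip{u-w}{p}\ge\gamma/2$. Therefore
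\[
\|u-w-\gamma p/8\|^2\le\|u-w\|^2-\gamma^2/64 .
\]
Projecting onto $B$ does not increase the distance to $u\in B$. That distance is initially at most $1$, so a stage has at most $64/\gamma^2+1$ steps.

\emph{The search over scales.}
Run Kruskal's algorithm on $X$ with Euclidean distances. Its merges form a binary tree whose nodes are subsets of $X$. For a node $V\ne X$, let $\ell(V)>0$ be the length of the edge that merges $V$ into its parent. Then $V$ has diameter at most $n\ell(V)$, and its distance from $X\setminus V$ is at least $\ell(V)$.

We maintain a nonempty set $U$, initially $X$, with the following invariant: either $y^*\in U$, or some evaluated point is within distance $2\|q-y^*\|$ of $q$. While $|U|\ge2$, choose a node $V$ with $|U|/3\le|U\cap V|\le2|U|/3$. One is found by descending from the root, always to the child that contains more of $U$. Evaluate any $y\in V$.
\begin{itemize}
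\item If $\|q-y\|>2n\ell(V)$, replace $U$ by $U\setminus V$. This keeps the invariant, because $y^*\in V$ would imply $\|q-y^*\|\ge\|q-y\|-n\ell(V)\ge\|q-y\|/2$.
\item Otherwise, run stages from $y$ until the search ends or the candidate $y'$ satisfies $\|q-y'\|<\ell(V)/2$. This takes $O(\gamma^{-1}\log n)$ stages. In the second case $\|y'-y^*\|<\ell(V)$, so $y^*\in V$ if and only if $y'\in V$. Replace $U$ by $U\cap V$ or $U\setminus V$ accordingly.
\end{itemize}
After $O(\log n)$ iterations $U$ is a single point, which we evaluate. The best evaluated point $y$ now has $d(q,y)\le4d(q,y^*)$. Run stages from it. The dissimilarity cannot fall below $d(q,y^*)$, so the search ends within $O(1/\gamma)$ further stages.

\emph{Cost.}
There are $T=O(\gamma^{-3}\log^2n)$ steps in all, and each is one round. We stop the algorithm if it exceeds this bound. In case 2 we apply Lemma~\ref{lem:est} to $v=u-w$, with fresh samples and $\delta=1/(3T)$. The values $\ip{v}{a_j}$ are available because $w$ is known. Such a step costs $O(\Lambda_\gamma(c)\gamma^{-2}\log(n/\gamma))$ evaluations, and all estimates are accurate with probability at least $2/3$.

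Finally, by Carath\'eodory's theorem a sketch can be replaced by one that takes $O(n^3)$ values and has the same $\E z_i$ and $\E z_iz_i^T$. The conditions on it are then semialgebraic, so it can be chosen as a measurable function of $(\rho,w)$.
\end{proof}

Corollary~\ref{cor:univ} follows by combining the two parts. We turn to the extensions.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $\alpha+\epsilon\ge1$, the estimate $0$ suffices. Otherwise put $\eta=\epsilon/5$. Take $E=\spn X$, $a_j=x_j$, $w=0$, and
\[
F_i=\{v\in E:\ \|v\|\le1,\ \ip{v}{x_i}\ge\alpha+4\eta\}.
\]
Every vector in the unit ball of $E$ is the projection of a unit query. To test $v$, run the given algorithm with the answers $\ip{v}{x_j}/(1+\eta)$, and accept if the answer at the returned point exceeds $\eta$. If $\|v\|\le\eta$, the test always rejects. If $v$ is within $\eta$ of $F_i$, the simulated query is legitimate and has similarity at least $\alpha+2\eta$ to $x_i$. The test then accepts with probability at least $2/3$.

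Lemma~\ref{lem:sep} gives an $m^2$-sketch with $\ip{v}{p_i}\ge\gamma:=\eta/600$ on $F_i$. Since $x_i\in F_i$, we have $\|p_i\|\ge\gamma$. Write $x_i=t_ip_i+r_i$ with $r_i\perp p_i$, so that $|t_i|\le1/\gamma$. If $r_i\neq0$, the unit vector $r_i/\|r_i\|$ is orthogonal to $p_i$ and so lies outside $F_i$. Its inner product with $x_i$ is $\|r_i\|$. Hence $\|r_i\|<\alpha+4\eta$.

Use Lemma~\ref{lem:est} to estimate all $\ip{q}{p_i}$ within $\eta\gamma$, from $O(\epsilon^{-4}\log n)$ copies of the sketch. Multiplying by $t_i$ estimates $\kappa(q,x_i)$ within $\eta+\|r_i\|\le\alpha+\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
Use the sketches for $c'=(1+\epsilon/2)c$ and $\gamma=\epsilon/(80000c)$. We reduce the values of $\rho$ to a finite set in two ways.

First, suppose that no $x_j$ satisfies $\gamma^2\rho\le d(y,x_j)\le4\rho$. By the triangle inequality, every database point then has dissimilarity at least $(1-\gamma)^2\rho$ to $q$, and we may return $y$.

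Second, let $\gamma'=\gamma/10$, and consider the grid of numbers $(1+\gamma')^{-t}$ and $1+t\gamma'$ for integers $t\ge0$. Round $\rho$ towards $1$ to a grid point $\tilde\rho$. Then $|\tilde\rho-\rho|\le\gamma'\rho$, and the corresponding $\tilde\nu$ is at least $\nu$. Run the stage for $(y,\tilde\rho)$ with $u=P_Eq/\tilde\nu\in B$. This is possible because
\[
\tilde\rho\,s_j(u)=d(q,x_j)+(\tilde\rho-\rho)\,\kappa(y,x_j)
\]
is known once $x_j$ is evaluated. A new candidate now has dissimilarity at most $(1-\gamma/2+2\gamma')\rho\le(1-\gamma/4)\rho$. If the stage returns $y$, then $d(q,y^*)\ge(1/c'-2\gamma')\rho\ge\rho/((1+\epsilon)c)$. So the analysis changes only in its constants.

Only $O(n^2\gamma^{-1}\log(1/\gamma))$ pairs $(y,\tilde\rho)$ remain. For each pair, a stage can reach $n^{O(1/\gamma^2)}$ vectors $w$, since each of its $O(1/\gamma^2)$ updates has at most $n$ possible outcomes. For each $w$ we store a sketch that takes $O(n^3)$ values.
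\end{proof}

Both separations use the following observation.

\begin{lemma}
\label{lem:add}
Suppose that distinct database points have similarity at most $1/2$, and let $0<\epsilon\le1$. If all similarities to $q$ are estimated within $\epsilon/40$, then the point $\hat y$ with the highest estimate is $(1+\epsilon)$-approximate.
\end{lemma}

\begin{proof}
We have $d(q,\hat y)\le d(q,y^*)+\epsilon/20$, which suffices if $d(q,y^*)\ge1/20$. Otherwise $\hat y$ and $y^*$ are both within Euclidean distance $\sqrt{1/5}<1/2$ of $q$. Distinct points are at distance at least $1$, so $\hat y=y^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
(i) We use the classical argument of answering zero to every evaluation (see \cite{novak}). Run the algorithm on $q=e$. Let $P$ project onto the span of the evaluated points, which include the output, and let $r_i=x_i-Px_i$. If $r_i\ne0$, the query $r_i/\|r_i\|$ produces the same run. For this query the output has dissimilarity $1$, while $x_i$ has dissimilarity $1-\|r_i\|$. Thus $\|r_i\|\le1-1/c$. Since $P$ has rank at most $m$,
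\[
\sum_{l>m}\lambda_l\le\tr\big((I-P)C\big)=\frac1n\sum_i\|r_i\|^2\le(1-1/c)^2 .
\]

(ii) The means and covariances are immediate. In $X_1$, let $q=e_i$ for a uniform $i$. The algorithm must return $e_i$, and it sees only zeros until it evaluates $\pm e_i$. It therefore succeeds with probability at most $m/D$.

In $X_2$, choose $J$ uniformly and use the two landmarks $e_J$ and $h_J$. For $x=\pm e_i$ put $z=D\ip{x}{h_J}h_J$, and for $x=\pm h_i$ put $z=D\ip{x}{e_J}e_J$. Since $\ip{e_i}{h_j}^2=1/D$, in both cases $\E z=x$ and $\E zz^T=I$. This is a $2$-sketch whose directions are the database points. Lemmas~\ref{lem:est} and~\ref{lem:add} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\emph{Construction.}
Let $D=k^3$ and $N=D^7$. Draw independent uniform sign vectors $\omega_j=(\omega_j',\omega_j'')\in\{\pm1\}^D\times\{\pm1\}^D$ for $j\le N$. By Hoeffding's inequality and a union bound, for large $k$ there is an outcome with two properties.
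\begin{enumerate}
\item[(a)] Every product of two or four distinct coordinates has average over $j$ at most $D^{-3}$ in absolute value.
\item[(b)] $|\ip{\omega_j''}{\omega_l''}|\le D/(2k)$ for all $j\ne l$.
\end{enumerate}
Fix this outcome. Expanding in coordinates, and using $\|v\|_1\le\sqrt{2D}\,\|v\|$, property (a) gives
\begin{equation}
\big|\E_j\ip{\omega_j}{v}\ip{\omega_j}{v'}-\ip{v}{v'}\big|\le2D^{-2}\|v\|\|v'\|,\qquad
\E_j\ip{\omega_j}{v}^4\le4\|v\|^4
\label{eq:mom}
\end{equation}
for uniform $j$ and all $v,v'\in\mathbb R^{2D}$.

Let $R=\operatorname{diag}(I_D,\sqrt k\,I_D)$. A \emph{block} consists of the \emph{targets} $e_1,\dots,e_D$, which span the first half of $\mathbb R^{2D}$, and the $N$ unit vectors $R\omega_j/\sqrt{D(1+k)}$, which we call \emph{probes}. By \eqref{eq:mom}, a block spans $\mathbb R^{2D}$. The database consists of $k$ mutually orthogonal copies of a block and one further point $y$ orthogonal to all of them. By (b), distinct points have similarity at most $1/2$.

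\emph{Part (i).}
Let $u_r$ be the component of the query in block $r$, and let $\beta_r=\|Ru_r\|^2$. Then $\sum_r\beta_r\le k$. A uniformly random probe of block $r$ reveals $Y=\ip{\omega_j}{Ru_r}$. By \eqref{eq:mom}, $Y^2$ has mean $(1\pm2D^{-2})\beta_r$ and second moment at most $4\beta_r^2$. In the first round we evaluate $y$ and $O(\log k)$ random probes per block. By median of means, with probability at least $9/10$ this gives estimates $\hat\beta_r$ within a factor $2$ of every $\beta_r$. We stop if $\sum_r\hat\beta_r>2k$.

Let $x$ be any point of block $r$. By \eqref{eq:mom} and Cauchy--Schwarz, the variable $Y\ip{\omega_j}{R^{-1}x}$ has second moment at most $4\beta_r$. Its mean is within $2D^{-2}\sqrt k\le\epsilon/80$ of $\kappa(q,x)$. In the second round we evaluate $O((1+\hat\beta_r/\epsilon^2)\log n)$ random probes of block $r$. With probability at least $9/10$, median of means then gives all similarities within $\epsilon/40$. The total cost is $O(k\epsilon^{-2}\log k)$, and Lemma~\ref{lem:add} applies.

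\emph{Two queries that one round cannot distinguish.}
Choose a block $r$ and a target $x=e_i$ in it uniformly at random. Let $\zeta\sim\mathcal N(0,I_D/(16D))$ lie in the second half of that block, and put
\[
u^{(0)}=\zeta,\qquad u^{(1)}=\zeta+x/2 .
\]
With probability $1-o(1)$ we have $\|\zeta\|\le1/2$, so both vectors are projections of unit queries. Also with probability $1-o(1)$, every database point other than $x$ has inner product at most $1/8$ with $u^{(1)}$.

Fix a set of $M$ database points, of which $M_r$ lie in block $r$. It contains $x$ with probability at most $M/k^4$. Condition on an $x$ outside the set. Only probes of block $r$ then give nonzero answers. After rescaling, these answers are $\sqrt k\ip{\omega_j''}{\zeta}$ for $u^{(0)}$, and the same numbers shifted by $\pm1/2$ for $u^{(1)}$.

If $M_r\le k$, then by (b) and Gershgorin's theorem the covariance matrix of the answers is at least $(k/32)I$. The shift has squared length at most $M_r/4$. So the KL divergence is at most $4M_r/k$, and the total variation distance is at most $\sqrt{2M_r/k}$. The last bound is trivial if $M_r>k$. Averaging over $r$, the joint laws of $x$ and the answers under $u^{(0)}$ and $u^{(1)}$ are within total variation distance
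\begin{equation}
\sqrt{2M}/k+M/k^4 .
\label{eq:tv}
\end{equation}
The same holds for a random set chosen independently of $x$ and $\zeta$.

\emph{Part (ii).}
On $u^{(1)}$, with probability $1-o(1)$, the target $x$ has similarity $1/2$ and every other point has similarity at most $1/8$. Under either guarantee, the algorithm must then return $x$ with probability at least $2/3-o(1)$. On $u^{(0)}$ the answers do not depend on $i$, so it returns $x$ with probability at most $1/D$. By \eqref{eq:tv}, $M=\Omega(k^2)$.

\emph{Part (iii).}
Assume that $\Lambda_\gamma(c)$ is finite. Consider the extra point $y$, with $\rho=1$ and $w=0$. Here $s_j(v)=1-\ip{v}{x_j}$ and $s(0)=1$, so the definition supplies a $\Lambda_\gamma(c)$-sketch. Let $p$ be its direction for $x$.

At $u^{(1)}$ the relative dissimilarity of $x$ is $1/2\le1/c$. By \eqref{eq:dim}, $\ip{u^{(1)}}{p}\ge\gamma$ whenever $\|\zeta\|\le1/2$. On the other hand, given $x$, the variable $\ip{u^{(0)}}{p}$ is a centered Gaussian with variance at most $1/(16k^3)$. Since $\gamma\ge1/k$, it is at most $\gamma/4$ with probability $1-o(1)$.

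By Chebyshev's inequality, $O(\gamma^{-2})$ copies of the sketch estimate either inner product within $\gamma/4$ with probability at least $9/10$. Their landmarks are chosen independently of $x$ and $\zeta$. An observer who is told $x$ afterwards can thus distinguish the two queries with advantage $4/5-o(1)$. By \eqref{eq:tv}, $\gamma^{-2}\Lambda_\gamma(c)=\Omega(k^2)$.
\end{proof}

\end{document}
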